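\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ec}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\sqn}[1]{\left\|#1\right\|^2}
\newcommand{\avein}{\frac{1}{n}\sum_{i=1}^n}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\algname}[1]{\textsf{#1}}

\title{The First Slow Round: A Short Convergence Proof for\\ Personalized Model Aggregation in FedP3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning methods can save communication by having each client return only part of the model. The main theorem of Yi, Gazagnadou, Richt\'arik and Lyu shows that one such method, \algname{FedP3}, finds approximate stationary points of smooth nonconvex objectives. Its proof relies on a general theorem for stochastic gradient descent, whose proofs accumulate a geometrically growing recursion over the whole run. We give a self-contained proof that applies smoothness in just one round: the first in which the expected loss makes little progress. There is no recursion to solve. The argument yields the original bound with its exponential factor deleted, and it covers every positive stepsize and layers of unequal sizes.
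\end{abstract}

\section{Introduction}

In federated learning (FL), $n$ clients train a shared model while their data remain local \citep{mcmahan}. If $f_i$ is the loss of client $i$, the task is
\begin{equation}
\min_{w\in\Rd} f(w)\eqdef\avein f_i(w).
\end{equation}
Uploading $d$ numbers from every client in every round is expensive. In the \algname{FedP3} framework of \citet{yi}, a client uploads only the layers assigned to it, and the server assembles the next model from these pieces.

The main guarantee for this scheme is Theorem~1 of \citet{yi}. Suppose that each $f_i$ is $L_i$-smooth and bounded below by $f^{\inf}$. Write $\bar L\eqdef\avein L_i$, $L_{\max}\eqdef\max_i L_i$ and $\Delta_0\eqdef f(w^0)-f^{\inf}$. The theorem states that\footnote{The printed stepsize condition omits ``min'' and has $\hat L$ where the accompanying analysis uses $\bar L$.}
\begin{equation}\label{eq:original}
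\min_{0\le k\le K-1}\ec{\sqn{\nabla f(w^k)}}\le\frac{2(1+\bar LL_{\max}\gamma^2)^K}{\gamma K}\Delta_0
\quad\text{if}\quad
0<\gamma\le\min\Big\{\frac1{L_{\max}},\frac1{\sqrt{\bar LL_{\max}K}}\Big\}.
\end{equation}

The difficulty is a feedback loop. The aggregation noise is bounded in terms of the current loss, and that noise can in turn raise the loss. \citet{yi} leave this difficulty to Theorem~2 of \citet{khaled}, whose proof adds up the descent inequalities of all rounds with geometric weights. The shortest alternative we know unrolls the same inequalities \citep{dutta}. Both arguments track how much the loss might grow, which produces the $K$-th power in \eqref{eq:original}.

We observe that this growth need not be tracked. The theorem asks for one good round. Until the first round of slow progress, the expected loss has only gone down, so the noise bound in that round is no worse than at initialization. Slow progress with little noise forces a small gradient. Our contributions are:
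\begin{itemize}
\item \textbf{One-Round Proof:} We select the round by the pigeonhole principle and use the descent inequality there. The proof needs no weights, unrolling, exponential estimate or external convergence theorem.
\item \textbf{Full Strength:} We obtain \eqref{eq:original} without the factor $(1+\bar LL_{\max}\gamma^2)^K$, and without the condition $\gamma\le 1/L_{\max}$.
\item \textbf{Coordinate-Wise Aggregation:} We use only the distribution of the client assigned to each single coordinate. Cross terms between clients, divisibility conditions and zero-padding do not arise.
\end{itemize}
The descent inequality itself is standard. Appendix~\ref{app:related} credits the ingredients and compares the proofs.

\section{Approach}

\paragraph{Algorithmic overview.}
Algorithm~\ref{alg:fedp3} is the method for which \citet{yi} prove \eqref{eq:original}. It is their theoretical framework with one exact local gradient step and with global pruning set to the identity, as in their proof. Global pruning is the subject of a separate theorem of theirs, and \eqref{eq:original} can fail in its presence (Appendix~\ref{app:setting}).

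\begin{algorithm}[h]
\caption{\algname{FedP3} with personalized model aggregation \citep{yi}}\label{alg:fedp3}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0\in\Rd$, stepsize $\gamma>0$, number of rounds $K$
\FOR{$k=0,\dots,K-1$}
\STATE The server broadcasts $w^k$ and draws sketches $\mS_1^k,\dots,\mS_n^k$ (Definition~\ref{def:sketch})
\STATE Each client $i$ returns $v_i^k=\mS_i^k\big(w^k-\gamma\nabla f_i(w^k)\big)$
\STATE The server sets $w^{k+1}=\avein v_i^k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{The first slow round.}
Call a round \emph{slow} if the expected loss drops by at most $\Delta_0/K$ during it; a round in which it rises counts as slow. The total drop cannot exceed $\Delta_0$, so one of the $K$ rounds is slow. An arbitrary slow round might be slow because the loss, and hence the noise, has become large. For the \emph{first} slow round this cannot happen, since every earlier round lowered the expected loss.

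\section{Theoretical Analysis}

We describe the sketches by recording which client supplies each coordinate.

\begin{definition}[Aggregation Sketch]\label{def:sketch}
In round $k$, draw a map $\sigma^k:[d]\to[n]$, independently of earlier rounds, such that each $\sigma^k(j)$ is uniform on $[n]$. Set $\mS_i^k\eqdef n\sum_{j:\,\sigma^k(j)=i}e_je_j^\top$.
\end{definition}

Different coordinates may be dependent in any way. The sketch of \citet{yi}, which is the permutation compressor of \citet{szlendak}, is the case where $d=sn$ and $\sigma^k(\pi_l)=\lceil l/s\rceil$ for a uniformly random permutation $\pi$ of $[d]$. Assigning whole layers of arbitrary sizes to uniformly random clients is another case.

\begin{assumption}[Smoothness and Lower Bound]\label{asm}
Each $\nabla f_i$ is $L_i$-Lipschitz, and $f^{\inf}$ is a real number with $f^{\inf}\le\avein\inf f_i$.
\end{assumption}

The second condition holds whenever $f^{\inf}$ is a common lower bound of the $f_i$, which is how \citet{yi} use this symbol in the proof of their Lemma~1. For nonnegative losses one can take $f^{\inf}=0$. A lower bound on $f$ alone is not enough for \eqref{eq:original} to hold (Appendix~\ref{app:setting}).

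\begin{theorem}[Personalized Model Aggregation]\label{thm:main}
Under Assumption~\ref{asm}, for every $\gamma>0$ and $K\ge1$, Algorithm~\ref{alg:fedp3} satisfies
\begin{equation}\label{eq:main}
\min_{0\le k\le K-1}\ec{\sqn{\nabla f(w^k)}}\le\frac{1+\bar LL_{\max}\gamma^2K}{\gamma K}\,\Delta_0.
\end{equation}
If $\bar LL_{\max}\gamma^2K\le1$, the right side is at most $2\Delta_0/(\gamma K)$. In particular, \eqref{eq:original} holds.
\end{theorem}

The complete proof is in Appendix~\ref{app:proof} and uses nothing from the other appendices.

For $\gamma=1/\sqrt{\bar LL_{\max}K}$, the bound equals $2\Delta_0\sqrt{\bar LL_{\max}/K}$. It is at most $\epsilon$ once $K\ge4\bar LL_{\max}\Delta_0^2/\epsilon^2$. The clients together upload $d$ numbers per round, so we recover the $\mathcal O(d/\epsilon^2)$ communication cost of \citet{yi}. The same choice of round also proves the general theorem of \citet{khaled}; see Appendix~\ref{app:abc}.

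\section{Conclusion}

The aggregation guarantee of \algname{FedP3} follows from the pigeonhole principle and a single descent step. Selecting the first slow round makes it unnecessary to control the growth of the loss. The argument is specific to best-iterate bounds such as \eqref{eq:original} and gives no information about later rounds. We have not addressed the separate privacy and global pruning theorems of \citet{yi}.

\appendix

\section{Extended Related Work}\label{app:related}

\subsection{Permutation Sketches}
\citet{szlendak} introduced permutation compressors and computed the mean and variance of their aggregate. \citet{yi} derive these moments for their sketches and use them to verify the hypothesis of \citet{khaled}. We use the same moments, read off one coordinate at a time.

\subsection{SGD with Loss-Dependent Noise}
Bounding a squared gradient by a function gap is classical. It is used for nonconvex stochastic gradient descent (SGD) by \citet{lei} and by \citet[Lemma~1]{khaled}. In our setting it leads to the one-step inequality of \citet{khaled},
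\begin{equation}\label{eq:recursion}
\delta_{k+1}\le(1+c)\delta_k-\gamma r_k,
\end{equation}
where $\delta_k=\ec{f(w^k)}-f^{\inf}$, $r_k=\ec{\|\nabla f(w^k)\|^2}$ and $c=\bar LL_{\max}\gamma^2$.

\citet{khaled}, \citet{bergou} and \citet{garrigos} treat such inequalities by introducing geometric weights, telescoping, and estimating the total weight. \citet{dutta} unroll the recursion and bound the resulting products from below. In either form, one combines $K$ inequalities, passes from a weighted sum to a minimum, and then controls $(1+c)^K$ to obtain a rate. Recursions of this kind also underlie the recent analyses of \citet{kawamoto} and \citet{wang}. Our proof replaces those three operations with the choice of one index.

The contribution is this shorter argument. The bound \eqref{eq:main} can also be extracted from the weighted argument with additional work: summing the geometric series exactly gives $\gamma\min_k r_k\le\big(c+c/((1+c)^K-1)\big)\Delta_0$, and Bernoulli's inequality then gives \eqref{eq:main}.

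\subsection{Descent and Sublevel Set Arguments}
The fact that a function bounded below cannot decrease substantially too often is the basis of the textbook analysis of gradient descent \citep{nesterov}. Looking for a point that is no worse than the start and allows little further progress is also the theme of the variational principle of \citet{ekeland}. Closest in spirit to our argument are \citet{li} and \citet{cao}. Under generalized smoothness, they confine the iterates to a sublevel set, deterministically or with high probability, to control quantities that grow with the loss. We apply this idea to the deterministic sequence of expected losses, and only up to its first slow round, so no stopping times or concentration bounds are needed. We are not aware of an earlier proof of \eqref{eq:original}, or of the theorem of \citet{khaled}, along these lines.

\section{Extended Theoretical Analysis}

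\subsection{The Setting of the Original Theorem}\label{app:setting}

Two conventions appear in the proof of \citet{yi} but not in their theorem statement: $f^{\inf}$ bounds the individual losses, and global pruning is the identity. The following examples show that \eqref{eq:original} is false if either convention is simply dropped. In both, $L_i=1$ and $\gamma=1/\sqrt K$, so the stepsize condition holds.

\begin{example}[A lower bound on $f$ alone]
Let $n=d=2$, $f_1(w)=\frac12\sqn{w+3e_1}$ and $f_2(w)=\frac12\sqn{w-3e_1}$, so that $\nabla f(w)=w$. Take $w^0=e_1$, $K=9$ and $\gamma=1/3$. Then $w^{k+1}=\frac23w^k\pm e_1$ with a fair sign independent of $w^k$. Hence $\ec{\|w^{k+1}\|^2}=\frac49\ec{\|w^k\|^2}+1$, and the left side of \eqref{eq:original} equals $1$. With $f^{\inf}=\inf f$ we would have $\Delta_0=1/2$, and the right side would be $(10/9)^9/3<e/3<1$.
\end{example}

\begin{example}[Global pruning]
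With a pruning mask $\mP$, the local step of \citet{yi} is $\mP w-\gamma\mP\nabla f_i(\mP w)$. Let $n=d=1$, $f(w)=\frac12(w-1)^2$, $f^{\inf}=0$ and $w^0=0$. In each round, let $\mP$ be $0$ or $1$ with equal probability. Every iterate is $0$ with probability at least $1/2$, so the left side of \eqref{eq:original} is at least $1/2$. For $K=36$ and $\gamma=1/6$, the right side is $(37/36)^{36}/6<e/6<1/2$.
\end{example}

\subsection{General Stochastic Gradients}\label{app:abc}

The choice of round does not depend on the form of the sketches.

\begin{proposition}[SGD under the ABC Condition]\label{prop:abc}
Let $f\ge f^{\inf}$ have an $L$-Lipschitz gradient, fix $w^0$, and let $w^{k+1}=w^k-\gamma g^k$. Suppose that $\ec{g^k\mid w^k}=\nabla f(w^k)$ and that, for some $A,B,C\ge0$,
\[
\ec{\|g^k\|^2\mid w^k}\le2A\big(f(w^k)-f^{\inf}\big)+B\|\nabla f(w^k)\|^2+C.
\]
If $\gamma>0$ and $\gamma LB\le1$, then for every $K\ge1$,
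\[
\min_{0\le k\le K-1}\ec{\sqn{\nabla f(w^k)}}\le LC\gamma+\frac{2(1+LA\gamma^2K)}{\gamma K}\Delta_0.
\]
\end{proposition}

Theorem~2 of \citet{khaled} is this bound with $1+LA\gamma^2K$ replaced by $(1+LA\gamma^2)^K$, which is at least as large.

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

If $\nabla\phi$ is $L$-Lipschitz, integrating $\langle\nabla\phi(w+uh)-\nabla\phi(w),h\rangle\le Lu\sqn h$ over $u\in[0,1]$ gives the usual bound
\begin{equation}\label{eq:smooth}
\phi(w+h)\le\phi(w)+\langle\nabla\phi(w),h\rangle+\tfrac L2\sqn h.
\end{equation}
It applies to $f$ with $L=\bar L$, and to each $f_i$ with $L=L_{\max}$. We may assume $L_{\max}>0$, since otherwise each $f_i$ is affine and bounded below, hence constant. Each iterate takes finitely many values, so all expectations are finite.

\begin{proof}
\emph{Choosing the round.} Let $\delta_k\eqdef\ec{f(w^k)}-f^{\inf}$. Since $\delta_0=\Delta_0$ and $\delta_K\ge0$, the drops $\delta_k-\delta_{k+1}$ for $0\le k<K$ cannot all exceed $\Delta_0/K$. Let $t$ be the first index whose drop does not. All earlier drops are positive, so
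\begin{equation}\label{eq:slow}
\delta_t-\delta_{t+1}\le\Delta_0/K\qquad\text{and}\qquad\delta_t\le\Delta_0.
\end{equation}
The index $t$ is deterministic, so $\sigma^t$ is independent of $w^t$.

\emph{Bounding its noise.} Taking $\phi=f_i$ and $h=-\nabla f_i(w)/L_{\max}$ in \eqref{eq:smooth} gives $\sqn{\nabla f_i(w)}\le2L_{\max}(f_i(w)-\inf f_i)$. Averaging at $w=w^t$, we get
\begin{equation}\label{eq:noise}
\avein\ec{\sqn{\nabla f_i(w^t)}}\le2L_{\max}\delta_t\le2L_{\max}\Delta_0.
\end{equation}

\emph{Taking one step.} Coordinate $j$ of $w^{t+1}$ comes from client $\sigma^t(j)$ alone. Thus $w^{t+1}=w^t-\gamma g$, where $g_j=\partial_jf_{\sigma^t(j)}(w^t)$. That client is uniform, so given $w^t$, the entry $g_j$ has mean $\partial_jf(w^t)$ and second moment $\avein(\partial_jf_i(w^t))^2$. Apply \eqref{eq:smooth} with $\phi=f$, $w=w^t$ and $h=-\gamma g$, take expectations, and use \eqref{eq:slow} and \eqref{eq:noise}:
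\[
\gamma\,\ec{\sqn{\nabla f(w^t)}}
\le\delta_t-\delta_{t+1}+\frac{\bar L\gamma^2}{2}\cdot\avein\ec{\sqn{\nabla f_i(w^t)}}
\le\frac{\Delta_0}{K}+\bar LL_{\max}\gamma^2\Delta_0.
\]
Dividing by $\gamma$ proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:abc}}

\begin{proof}
Define $\delta_k\in[0,\infty]$ as above, and let $t$ be the first index with $\delta_{t+1}\ge\delta_t-\Delta_0/K$. As before, $t<K$ and $\delta_t\le\Delta_0$. By \eqref{eq:smooth}, the hypotheses on $g^t$, and $\gamma LB\le1$,
\[
\ec{f(w^{t+1})-f^{\inf}\mid w^t}+\frac\gamma2\sqn{\nabla f(w^t)}
\le(1+LA\gamma^2)\big(f(w^t)-f^{\inf}\big)+\frac{LC\gamma^2}{2}.
\]
Both terms on the left are nonnegative and the right side is integrable. We may therefore take expectations and rearrange to obtain
\[
\frac\gamma2\,\ec{\sqn{\nabla f(w^t)}}\le\frac{\Delta_0}{K}+LA\gamma^2\Delta_0+\frac{LC\gamma^2}{2}.
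\]
Multiplying by $2/\gamma$ completes the proof.
\end{proof}

\end{document}
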